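# Linear Readout of Object Manifolds at Every Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural population encodes each object as a manifold of responses, and the margin of a linear readout is its worst field on these manifolds. How many manifolds can be read out when the margin may be negative? We prove an exact capacity formula for every compact shape and every real margin. It reduces to the replica symmetric formula of Chung, Lee and Sompolinsky if and only if an explicit curvature inequality holds. Faceted manifolds violate this inequality at all negative margins, while balls satisfy it on an interval of them. Beyond that interval, the capacity of balls acquires a fourth-order correction, whose coefficient we compute.

---

A sensory population responds to the many appearances of one object with a continuum of activity patterns, the object's manifold. The number of manifolds that a perceptron can classify is a widely used measure of the quality of a representation. Chung, Lee and Sompolinsky [1] computed it for segments and balls by extending Gardner's replica calculation [2]. The theory now covers general shapes, correlations and regression [3]. At margin $\kappa\ge0$ the problem is convex, and formulas of this type can be justified rigorously [4,5]. Once the load exceeds the zero-margin capacity, the best readout has a negative margin, which measures its worst error, and convexity is lost.

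For isolated points, the capacity at negative margin was predicted using replica symmetry breaking [6]. Recent work proves the free energy formula for bounded potentials of one field per pattern, and a sharp threshold at $\kappa=-1$ [7]; see also [8]. A manifold imposes a hard constraint on several fields at once, which those theorems of [7] do not cover. This paper determines the capacity of arbitrary manifolds at all margins, and shows exactly where, and for balls by how much, it departs from the formula of [1].

***Line segments:*** Take $P=\lfloor\alpha N\rfloor$ segments $\{\mathbf x^\mu+s\mathbf u^\mu:|s|\le R\}$ with labels $y^\mu=\pm1$. A unit vector $w\in\mathbb R^N$ induces fields $h_0=y^\mu w\cdot\mathbf x^\mu$ and $h_1=y^\mu w\cdot\mathbf u^\mu$. It has margin $\kappa$ if $h_0-R|h_1|\ge\kappa$ for every $\mu$.

More generally, fix a nonempty compact shape $S\subset\mathbb R^D$ and take manifolds $\{\mathbf x^\mu+\sum_i s_i\mathbf u^\mu_i:\vec s\in S\}$. All centers and axes are independent standard Gaussian vectors, independent of the labels. The fields are $G^\mu w$, where the $G^\mu$ are independent standard Gaussian $(D+1)\times N$ matrices. The manifolds are *separable with margin* $\kappa$ if some unit $w$ puts every $G^\mu w$ in the convex set
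$$K=K_\kappa=\{(h_0,\vec h):\ h_0+\vec s\cdot\vec h\ge\kappa\ \text{ for all }\vec s\in S\}.$$
For a standard Gaussian $t=(t_0,\vec t\,)$, the replica symmetric inverse capacity is
$$A(\kappa)=\mathbb E\min_{t+z\in K}|z|^2. \tag{1}$$
For segments and balls, this is Eq. (3) and Eq. (5) of [1].

***Capacity theory:*** The exact formula reveals the field $t$ gradually and charges more for late corrections. Let $W$ be a standard Brownian motion in $\mathbb R^{D+1}$, and put $t=W_1$. Any square-integrable function of the path can be written $z=\mathbb Ez+\int_0^1Z_q\,dW_q$. Call a weight $\omega$ *admissible* if $1/\omega$ is positive, continuous, concave and nonincreasing on $[0,1]$. With the Frobenius norm $\|\cdot\|$, define
$$Q_\omega(z)=\omega(0)|\mathbb Ez|^2+\int_0^1\omega(q)\,\mathbb E\|Z_q\|^2dq,\qquad \mathcal E_K(\omega)=\inf_{t+z\in K\text{ a.s.}}Q_\omega(z),$$
$$\boxed{\ \frac1{\alpha_c(\kappa)}=\sup_{\omega\text{ admissible}}\frac{\mathcal E_K(\omega)}{\int_0^1\omega}\ } \tag{2}$$

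**Theorem 1.** *For every compact $S$ and every $\kappa\in\mathbb R$, as $N\to\infty$ the probability of separability with margin $\kappa$ tends to $1$ if $\alpha<\alpha_c(\kappa)$ and to $0$ if $\alpha>\alpha_c(\kappa)$. The function $\alpha_c$ is a continuous decreasing bijection from $\mathbb R$ to $(0,\infty)$. Hence, at every load $\alpha$, the maximal margin converges in probability to the solution of $\alpha_c(\kappa)=\alpha$.*

All proofs are in the Supplementary Material. A constant weight gives Eq. (1). To decide when it is optimal, let $F(t)$ be $t$ minus its projection on $K$. The Jacobian $J=\nabla F$ exists almost everywhere and is symmetric, with spectrum in $[0,1]$. Put $\lambda=-F_0$, which is positive outside $K$, and
$$B=\mathbb E\operatorname{tr}J^2,\qquad \Gamma_n=\mathbb E\operatorname{tr}J^n(I-J),\qquad \varepsilon=B-A .$$

**Theorem 2.** *We have $\varepsilon=-\Gamma_1-\kappa\,\mathbb E\lambda$. Moreover $\alpha_c\le1/A$, with equality if and only if*
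$$\Gamma_1+\kappa\,\mathbb E\lambda\ge0. \tag{3}$$

Inequality (3) is the de Almeida–Thouless condition for this problem. Its analogue is known to be sufficient in a class of non-convex regression models [9]. It always holds for $\kappa\ge0$. At negative margin it requires eigenvalues of $J$ strictly between $0$ and $1$, which come from curvature. For segments $J$ is a projection, so Eq. (1) fails at every $\kappa<0$.

***$D$-dimensional balls:*** Let $S$ be a ball of radius $R$ with $D\ge2$. Write $u=|\vec t\,|$ and $y=t_0-\kappa$. As in [1], the regimes are *interior* ($y>Ru$), *embedded* ($y<-u/R$) and *touching* (in between). In all three, $F=(-\lambda,j\vec t\,)$ with
$$\lambda=\max\Big(0,\frac{Ru-y}{1+R^2},-y\Big),\qquad j=\min\Big(1,\frac{R\lambda}u\Big).$$
In the first two regimes $J=0$ and $J=I$. In the touching regime its eigenvalues are $0$, $1$ and $D-1$ copies of $j$. Thus $\Gamma_n=(D-1)\,\mathbb E\,j^n(1-j)>0$.

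**Theorem 3.** *For $R\le1$, the formula $\alpha_c=1/A$ holds exactly on a half-line $[\kappa_*,\infty)$. Here $\kappa_*$ is the only zero of $\varepsilon$, it is simple, and*
$$-R\,\mathbb Eu<\kappa_*<0 .$$
*If $R\to0$ with $R\sqrt D$ bounded, then $\kappa_*/(R\,\mathbb Eu)\to-1$. For suitable large $D$ and $R$, the set of margins where the formula holds is disconnected.*

Small high-dimensional balls therefore obey the formula of [1] until the effective margin $\kappa+R\sqrt D$ reaches zero.

The correction past that point involves the two conical surfaces $\Sigma$ that separate the regimes. With $\phi$ the standard normal density, their Gaussian area is
$$|\Sigma|=\sqrt{1+R^2}\ \mathbb E\big[\phi(\kappa+Ru)+R^{-1}\phi(\kappa-u/R)\big].$$

**Theorem 4.** *Fix $D\ge2$, $R>0$ and a zero $\kappa_*$ of $\varepsilon$. As $\kappa\to\kappa_*$ through margins with $\varepsilon>0$,*
$$\frac1{\alpha_c(\kappa)}=A(\kappa)+\frac{\pi\,\varepsilon(\kappa)^4}{24\,|\Sigma|^2\,\Gamma_2}\,(1+o(1)), \tag{4}$$
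*where $|\Sigma|$ and $\Gamma_2$ are evaluated at $\kappa_*$.*

For $R\le1$ the correction is thus of exact order $(\kappa_*-\kappa)^4$.

***$L_p$ balls:*** For $p\le1$ or $p=\infty$, and for any shape whose convex hull is a polytope, $K$ is a polyhedron. Then $J$ is almost everywhere a projection and $\Gamma_1=0$. Equation (1) gives the capacity precisely when $\kappa\ge0$.

For $1<p<\infty$ and $D\ge2$, the boundary $h_0=\kappa+R\|\vec h\|_{p/(p-1)}$ has a smooth patch with a principal curvature $c>0$. At distance $r$ outside this patch, $J$ has the eigenvalue $cr/(1+cr)$. So $\Gamma_1>0$, and by continuity Eq. (1) stays exact on an interval of negative margins.

***Discussion:*** Smooth and faceted manifolds share one theory at positive margin but part ways at zero margin. A similar stabilization was found with replicas in a perceptron model of nonspherical particles [10]. The results here concern Gaussian manifolds of fixed dimension, and they give no efficient learning rule.

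The upper bound in Theorem 1 adapts Mourrat's contact-point method [11] in the form used in [7], with a Poisson load as time. The lower bound uses the Aizenman–Sims–Starr scheme [12], with a random hyperplane section in place of the cavity expansion. Related martingale and control formulations appear in [13,14], and convex rounding of approximate solutions appears in [14].

## Supplementary Material

### A. Elementary properties

Let $f=\frac12\operatorname{dist}(\cdot,K)^2$, so $\nabla f=F$ and $2f=|F|^2$. Let $\mathcal F_q$ be the Brownian filtration and $z_q=\mathbb E[z|\mathcal F_q]$. Then
$$Q_\omega(z)=\omega(0)\mathbb E|z|^2+\int(\omega-\omega(0))\,\mathbb E\|Z_q\|^2dq=\omega(0)\mathbb E|z|^2+\int\mathbb E|z-z_q|^2\,d\omega(q). \tag{S1}$$
The functional $\mathcal E_K$ is monotone and homogeneous in $\omega$. It is therefore continuous under uniform convergence to a positive continuous weight.

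The choice $z=-F(t)$ has $Z_q=-J_q$, where $J_q=\mathbb E[J(t)|\mathcal F_q]$. The function $b(q)=\mathbb E\|J_q\|^2$ increases to $B$. Since $\omega$ is nondecreasing, (S1) gives
$$A\le1/\alpha_c\le\max(A,B). \tag{S2}$$

The feasible $z$ form a fixed convex set translated by $\kappa e_0$, and $Q_\omega^{1/2}$ is a norm. So $\mathcal E_K(\omega)^{1/2}$ is convex, nondecreasing and $\sqrt{\omega(0)}$-Lipschitz in $\kappa$. Hence $\alpha_c^{-1/2}$ is convex, nondecreasing and $1$-Lipschitz. By (S2) it is positive, with limits $0$ and $\infty$ as $\kappa\to\mp\infty$. It is therefore strictly increasing, which proves the bijection claim in Theorem 1.

### B. Adding a manifold

We use two standard facts [15, Chs. 2–4], also collected in [7, first paper, Sec. 2].

**(I) Cascades.** For $0=\zeta_0<\zeta_1<\dots<\zeta_r<1$, the Ruelle cascade is a random probability $(\pi_\gamma)$ on the leaves of an infinitely branching tree of depth $r$. Give the vertices independent marks, identically distributed at each depth. Let $X_r(\gamma)$ be a function of the marks on the path to $\gamma$. Define $X_{i-1}=\zeta_i^{-1}\log\mathbb E_ie^{\zeta_iX_i}$ by averaging the mark at depth $i$, and assume these are finite.

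Given the root mark, $\log\sum_\gamma\pi_\gamma e^{X_r(\gamma)}$ has mean $X_0$, and its variance is bounded in terms of $\zeta$ alone. Two leaves drawn from the reweighted cascade share their ancestor at depth $i$ with averaged probability $1-\zeta_i$.

**(II) Overlaps.** Consider a sequence of random probability measures on unit spheres, with averages $\langle\cdot\rangle$, samples $w^l$ and overlaps $\rho_{ll'}=w^l\cdot w^{l'}$. Suppose that, for all $n\ge2$, $p\ge1$ and bounded continuous functions $\Psi$ of the overlaps of $n$ samples,
$$n\,\mathbb E\langle\Psi\rho_{1,n+1}^p\rangle-\mathbb E\langle\Psi\rangle\,\mathbb E\langle\rho_{12}^p\rangle-\sum_{l=2}^n\mathbb E\langle\Psi\rho_{1l}^p\rangle\to0. \tag{GG}$$
These are the Ghirlanda–Guerra identities. By Panchenko's ultrametricity theorem and Talagrand's positivity principle, every subsequential limit of the off-diagonal array is nonnegative, and its law is a weakly continuous function of the distribution function $m$ of $\rho_{12}$. If $m$ has atoms $q_0<\dots<q_r$ and equals $\zeta_i$ on $[q_{i-1},q_i)$, the array is that of the cascade, with overlap $q_i$ when the last common ancestor has depth $i$.

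Fix $\beta>0$. Put $\Delta_m(q)=\int_q^1m$ and $\omega_m=1/(\beta^{-1}+\Delta_m)$. This weight is admissible.

**Lemma 1.** *Along a subsequence as in (II), for any nonempty closed convex $K'\subset\mathbb R^n$ and an independent standard Gaussian matrix $G$,*
$$\mathbb E\log\big\langle e^{-\ell(Gw)}\big\rangle\to-\tfrac12\mathcal E_{K'}(\omega_m),\qquad \ell=\tfrac\beta2\operatorname{dist}(\cdot,K')^2 .$$

*Proof.* The logarithm lies in $[-\langle\ell\rangle,0]$, so its second moment is uniformly bounded. Truncate it and approximate it by a polynomial in $\langle e^{-\ell}\rangle$. Up to a uniformly small error, its expectation becomes that of a continuous function of finitely many overlaps. By (II) and the continuity of $\mathcal E_{K'}$, it suffices to treat a cascade, with independent noise of variance $1-q_r$ added to each sample's field.

By (I), the value is $-V(0,0)$, where $V$ is the piecewise Cole–Hopf solution of
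$$\partial_qV+\tfrac12\operatorname{tr}\nabla^2V=\tfrac m2|\nabla V|^2,\qquad V(1,\cdot)=\ell .$$
Each step preserves $0\preceq\nabla^2V\preceq\beta I$; the lower bound is Prékopa's theorem. As in [13], Itô's formula and completion of the square give
$$2V(0,0)=\inf_v\mathbb E\Big[2\ell\Big(W_1+\int mv\Big)+\int m|v|^2\Big]$$
over adapted $v$, with optimal feedback $v=-\nabla V$. Equivalently, we minimize the squared norm $\mathbb E[\int m|v|^2+|v'|^2/\beta]$ over pairs $(v,v')$ such that $z=\int mv+v'/\beta$ satisfies $W_1+z\in K'$.

Given $z$, define the martingale $Y_q=\omega_m(0)\mathbb Ez+\int_0^q\omega_mZ\,dW$. Integration by parts shows that $(Y,Y_1)$ represents $z$. Its inner product with any pair representing $z$ equals $\mathbb E\,z\cdot Y_1=Q_{\omega_m}(z)$. So it is the representation of least norm, and its squared norm is $Q_{\omega_m}(z)$. ∎

To enforce (GG), let $s=N^{3/8}$, and let $g_p$ be independent centered Gaussian fields with covariances $(w\cdot w')^p$. Attach independent standard Gaussian vectors in $\mathbb R^N$ to the vertices of a cascade, and call $\xi_{\gamma,i}$ the one at the depth-$i$ ancestor of $\gamma$. Let $\mathsf P$ be Poisson with mean $aN$, and let $dw$ be the uniform probability on the unit sphere. Define
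$$\mathcal Z=\sum_\gamma\pi_\gamma\int\exp\Big(-\beta\sum_{\mu\le\mathsf P}f(G^\mu w)+\sum_{i=0}^r\sqrt{N\tau_i}\,\xi_{\gamma,i}\cdot w+s\sum_{p\ge1}2^{-p}x_pg_p(w)\Big)dw$$
and $\Phi(a,\tau,x)=\mathbb E\log\mathcal Z$. Let $\mathbf 1_i$ indicate that two samples share their ancestor at depth $i$. Poisson differentiation and Gaussian integration by parts give
$$\partial_a\Phi=N\,\mathbb E\log\langle e^{-\beta f(Gw)}\rangle,\quad \partial_{\tau_i}\Phi=\tfrac N2\big(1-\mathbb E\langle\rho_{12}\mathbf 1_i\rangle\big),\quad \partial_{x_p}\Phi=s^24^{-p}x_p\big(1-\mathbb E\langle\rho_{12}^p\rangle\big). \tag{S3}$$
In particular, the fields $g_p$ change $\Phi$ by $O(s^2)=o(N)$.

**Lemma 2.** *Let $a$ and $\tau$ stay bounded. The left side of (GG) tends to zero*

*(a) in absolute mean, when $x$ is uniform on $[1,2]^{\mathbb N}$;*

*(b) at any $x\in[1,2]^{\mathbb N}$ maximizing $\Phi-\mathrm{pen}(x)$, where $\mathrm{pen}(x)=16s^2\sum_p4^{-p}(x_p-\frac32)^2$.*

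*Proof.* First, $\operatorname{Var}\log\mathcal Z=O(N)$. Indeed, regard the manifolds, the $g_p$ and the root vector as the root mark. The conditional variance is $O(1)$ by (I). The variance of the conditional mean is $O(N)$ by the Gaussian and Poisson Poincaré inequalities, because one added manifold changes $\log\mathcal Z$ by $O(1)$ in $L^2$.

Let $h=N^{-1/8}$, and let $\delta_p^2\Phi$ be the central second difference in $x_p$ with step $h$. Since $\log\mathcal Z$ is convex in $x_p$,
$$\mathbb E|\partial_{x_p}\log\mathcal Z-\partial_{x_p}\Phi|\le(\delta_p^2\Phi+C\sqrt N)/h .$$
Also $\partial_{x_p}^2\Phi=s^24^{-p}\,\mathbb E\langle(g_p-\langle g_p\rangle)^2\rangle$. Integrating by parts in $\mathbb E\langle\Psi\,(g_p(w^1)-\mathbb E\langle g_p\rangle)\rangle$ now bounds the left side of (GG) by
$$C_p\|\Psi\|_\infty\,s^{-2}\Big[(\partial_{x_p}^2\Phi)^{1/2}+(\delta_p^2\Phi+\sqrt N)/h\Big].$$
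This tends to zero if $\partial^2_{x_p}\Phi=O(s^2)$ and $\delta_p^2\Phi=O(s^2h^2)$. In (a), both bounds hold on average, because $\partial_{x_p}\Phi$ is monotone and $O(s^2)$ on $[0,3]$. In (b), (S3) forces $x_p\in[\frac32,\frac{13}8]$, and both bounds follow from maximality. ∎

### C. Loads below capacity

*Approximate solutions.* Let $\alpha\le\alpha_c$ and $\tau=0$. We pass from dimension $N-1$, with a mean of $\alpha(N-1)$ manifolds, to dimension $N$, with a mean of $\alpha N$. Updating $s$ changes $\Phi$ by $O(N^{3/4}-(N-1)^{3/4})=o(1)$. Let $\mathcal Z=\int e^{H}dw$ and $\langle\cdot\rangle$ refer to the intermediate system, which has dimension $N$ and a mean of $\alpha(N-1)$ manifolds.

For an independent standard Gaussian $g\in\mathbb R^N$, let $\mathcal Z(g)$ be the average of $e^H$ over the equator orthogonal to $g$. By rotation invariance, it is distributed as the partition function in dimension $N-1$.

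Draw $w$ uniformly on this equator, and weight the law of $(g,w)$ by $c_N/|g|$, where $1/c_N=\mathbb E|g|^{-1}$. The weight turns the chi law with $N$ degrees of freedom into the one with $N-1$. Under the weighted law, $w$ is therefore uniform on the sphere and $g$ is a standard Gaussian $g_w$ in $w^\perp$. So for any test function $\varphi\ge0$,
$$\mathbb E_g\big[\varphi(g)\,\mathcal Z(g)\,c_N/|g|\big]=\int e^{H(w)}\,\mathbb E\varphi(g_w)\,dw .$$
Write $g=(\sqrt\beta\,g'+g'')/\sqrt{1+\beta}$ with independent standard Gaussians $g',g''$. Take $\varphi$ to be the density of $g$ given $g'$, relative to the standard Gaussian law. It factorizes along $w$ and $w^\perp$, so
$$\mathbb E_{g''}\big[\mathcal Z(g)\,c_N/|g|\big]=\mathcal Z\sqrt{1+\beta}\,\big\langle e^{-\beta(g'\cdot w)^2/2}\big\rangle .$$
Apply Jensen's inequality and use $\mathbb E\log(c_N/|g|)\to0$. Then add $n$ new manifolds, with $n$ Poisson of mean $\alpha$. The total increment of $\Phi$ is at least
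$$\mathbb E\log\big\langle e^{-\beta\sum_{\mu\le n}f(G^\mu w)}\big\rangle-\mathbb E\log\big\langle e^{-\beta(g'\cdot w)^2/2}\big\rangle-\tfrac12\log(1+\beta)-o(1). \tag{S4}$$

We have $\mathcal E_{K^n}\le n\mathcal E_K$ and $\mathcal E_{\{0\}}(\omega)=\int\omega$. Along any subsequence as in (II), Lemma 1 shows that the limit of (S4) is at least
$$\tfrac12\Big[\int\omega_m-\alpha\,\mathcal E_K(\omega_m)\Big]-\tfrac12\log(1+\beta)\ \ge\ -\tfrac12\log(1+\beta).$$
The same lower limit holds for the average of (S4) over $x$. Otherwise, since (S4) is bounded, it would fall short by a fixed amount on sets of $x$ with probability bounded below. Lemma 2(a) would then supply points of these sets along which (GG) holds, a contradiction.

Summing the increments and removing the $g_p$ gives $\liminf N^{-1}\mathbb E\log\mathcal Z\ge-\frac12\log(1+\beta)$. On the other hand, $\log\mathcal Z\le-\beta\min_w\sum_\mu f(G^\mu w)$. Let $\beta\to\infty$ and use monotonicity in the number of manifolds. For $P=\lfloor\alpha N\rfloor$ and $\alpha<\alpha_c$, we obtain
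$$\min_{|w|=1}\sum_{\mu\le P}\operatorname{dist}(G^\mu w,K)^2=o(N)\quad\text{in probability}. \tag{S5}$$

*Exact solutions.* We use Gordon's inequality [5]. For a standard Gaussian matrix $G'$, independent standard Gaussian vectors $g,g'$ and continuous $\varphi$,
$$\Pr\Big(\min_{|v|=1}\big[|G'^{\top}v|+\varphi(v)\big]<0\Big)\le2\Pr\Big(\min_{|v|=1}\big[|g'|+g\cdot v+\varphi(v)\big]\le0\Big).$$
Let $\varphi$ be the support function of a compact convex set $E$. By the separation theorem,
$$\Pr\big(G'x\notin E\text{ for all }|x|\le1\big)\le2\Pr\big(\operatorname{dist}(g,E)\ge|g'|\big). \tag{S6}$$
Exhaustion extends this to nonempty closed convex $E$.

Given $\alpha<\alpha_c(\kappa)$, Section A provides $\kappa'>\kappa''>\kappa$ and $\eta>0$ with $\alpha/(1-\eta)<\alpha_c(\kappa')$. Stack the $G^\mu$ as $(G,G')$, where $G'$ has $\lfloor\eta N\rfloor$ columns. By (S5), some unit $w'$ depending only on $G$ has $\operatorname{dist}(Gw',K_{\kappa'}^P)=o(\sqrt N)$.

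Choose $\varrho>0$ such that $K_{\kappa''}$ contains the $\varrho$-neighborhood of $K_{\kappa'}$. For $E=\delta^{-1}(K_{\kappa''}^P-Gw')$,
$$\operatorname{dist}(g,E)\le o(\sqrt N)+\Big(\sum_\mu(|g^\mu|-\varrho/\delta)_+^2\Big)^{1/2}.$$
For small fixed $\delta$, this is below $\frac12\sqrt{\eta N}$ with high probability. By (S6), with high probability some $w=(w',\delta x)$ has all its fields in $K_{\kappa''}$, and $1\le|w|^2\le1+\delta^2$. For small $\delta$, the vector $w/|w|$ has margin at least $\kappa$.

### D. Loads above capacity

Let $\alpha>\alpha_c$. By approximation, there is a piecewise linear $\psi$ with $1/\psi$ admissible and $\alpha\,\mathcal E_K(1/\psi)>\int1/\psi$. For small $\delta>0$, put
$$\beta=\delta^{-2},\qquad \Delta(q)=\min\big(\delta\psi(q),1-q\big),\qquad \Lambda=\delta^{-1}\mathcal E_K\big(1/(\psi+3\delta)\big).$$
There are points $0\le q_0<\dots<q_r<1$ such that $\Delta$ is constant on $[0,q_0]$, has slope $-\zeta_i$ on $[q_{i-1},q_i]$, and equals $1-q$ on $[q_r,1]$. Use the cascade with these $\zeta_i$, and set $\zeta_{r+1}=1$. With $\Delta_i=\Delta(q_i)$ and $c_i=\Delta_i+\zeta_iq_i$, concavity gives
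$$\Delta(q)=\min\big(1-q,\ \min_i(c_i-\zeta_iq)\big). \tag{S7}$$

*Zero load.* Restrict the Gaussian integral of $e^{X\cdot v-b|v|^2/2}$ to $N\le|v|^2\le N+1$. Since spherical averages of $e^{X\cdot v}$ increase with the radius, for every $b>0$,
$$\log\int e^{\sqrt N X\cdot w}dw\le\frac N2(b-1-\log b)+\frac{|X|^2}{2b}+O(b+\log N).$$
Take $b=b_r$, where $b_0=1/\Delta_0$ and $b_i=b_{i-1}+\zeta_i\tau_i$. The recursion in (I) then consists of Gaussian integrals, and yields
$$\frac2N\Phi(0,\tau,x)\le b_r-1-\log b_r+\sum_{i=1}^r\frac1{\zeta_i}\log\frac{b_i}{b_{i-1}}+c_0\tau_0+o(1)\Big(1+\sum_i\tau_i\Big).$$
Put $y_i=b_i\Delta_i$, so that $y_0=1$. For $i\ge1$,
$$c_i\tau_i=(y_i-y_{i-1})/\zeta_i+b_iq_i-b_{i-1}q_{i-1}.$$
Summation by parts rewrites the main term of the bound as
$$\sum_{i=0}^rc_i\tau_i+\int_0^{q_r}\frac{dq}\Delta+\log\Delta_r-\sum_{i=1}^r\Big(\frac1{\zeta_i}-\frac1{\zeta_{i+1}}\Big)(y_i-1-\log y_i).$$
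The last two terms are nonpositive, and $\Phi$ decreases in $a$. Hence
$$\frac2N\Phi(a,\tau,x)\le\sum_ic_i\tau_i+\frac1\delta\int\frac1\psi+o(1)\Big(1+\sum_i\tau_i\Big). \tag{S8}$$

*Positive load.* Maximize the continuous function
$$T=\frac2N\big(\Phi-\mathrm{pen}(x)\big)+a\Lambda-\sum_i(c_i+\delta^2)\tau_i$$
over $a\in[0,\alpha]$, $\tau_i\ge0$ and $x\in[1,2]^{\mathbb N}$. By (S8) a maximizer exists, with $\tau$ bounded uniformly in large $N$.

Suppose that the maximizer has $a>0$ for infinitely many $N$. By Lemma 2(b), we may pass to a subsequence as in (II), with overlap distribution $m$. The right derivatives of $T$ in $\tau_i$ are nonpositive, so $1-\mathbb E\langle\rho_{12}\mathbf 1_i\rangle\le c_i+\delta^2$. Also $\mathbb E\langle\mathbf 1_i\rangle=1-\zeta_i$ by (I). Since $(\rho-q)_+\ge(\rho-q)\mathbf 1_i$,
$$\Delta_m(q)=1-q-\lim\mathbb E\langle(\rho_{12}-q)_+\rangle\le c_i-\zeta_iq+\delta^2 .$$
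By (S7), $\Delta_m\le\Delta+\delta^2$, and so $1/\omega_m\le\delta(\psi+2\delta)$. Lemma 1 and (S3) give
$$\partial_aT\to\Lambda-\mathcal E_K(\omega_m)<0,$$
which contradicts maximality.

So the maximizer has $a=0$ for all large $N$. Compare its value, bounded by (S8), with the value at $a=\alpha$, $\tau=0$. This gives
$$\limsup_N\frac2N\Phi(\alpha,0,0)\le\frac1\delta\Big[\int\frac1\psi-\alpha\,\mathcal E_K\Big(\frac1{\psi+3\delta}\Big)\Big]\le-\frac c\delta,$$
with $c>0$ independent of small $\delta$. Moreover, $N^{-1}\log\mathcal Z$ concentrates by the variance bound in Lemma 2.

The stacked matrix has operator norm $O(\sqrt N)$ with high probability. If a solution exists, then $\beta\sum_\mu f(G^\mu w)\le CN$ on the cap of radius $\delta$ around it. This cap has measure at least $(\delta/3)^N$, so $N^{-1}\log\mathcal Z\ge-C-\log(3/\delta)$. For small $\delta$, this event has vanishing probability. Monotonicity removes the Poisson randomization, and Theorem 1 follows. ∎

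### E. Proof of Theorem 2

Since $K-\kappa e_0$ is a cone, $F\cdot(t-F-\kappa e_0)=0$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}J=\mathbb E\,t\cdot F=A-\kappa\,\mathbb E\lambda$. This is the stated identity for $\varepsilon$. If $\varepsilon\le0$, then (S2) gives $\alpha_c=1/A$.

For the converse, let $\omega=1+\eta$ be admissible with $\eta(0)=0$, and put $\Xi=\int\eta J_q\,dW_q$. Use $\|Z_q\|^2\ge-2\operatorname{tr}(Z_q^\top J_q)-\|J_q\|^2$ in (S1). For feasible $z$, it yields
$$Q_\omega(z)\ge\mathbb E|z-\Xi|^2-\mathbb E|\Xi|^2-\int\eta b\ \ge\ 2\,\mathbb Ef(t+\Xi)-\mathbb E|\Xi|^2-\int\eta b .$$
Define the Taylor remainder
$$\mathcal R(X,X')=2\big[f(X')-f(X)-F(X)\cdot(X'-X)\big]\in\big[0,|X'-X|^2\big].$$
Since $\mathbb EF(t)\cdot\Xi=\int\eta b$, we get
$$\mathcal E_K(\omega)-A\int\omega\ \ge\ \int\eta\,(b-A)-\mathbb E\big[|\Xi|^2-\mathcal R(t,t+\Xi)\big]. \tag{S9}$$
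If $B>A$, then $b>A$ on some interval $[q',1]$. Take $1/\omega=1-\theta(q-q')_+$. The first term on the right is positive and of order $\theta$, while the second is $O(\theta^2)$. For small $\theta$, this gives $1/\alpha_c>A$. ∎

### F. Proof of Theorem 3

*Location.* Let $\chi_D$ be the density of $u$, and let $\mathbb E'$ denote expectation with $u\sim\chi_{D-1}$. We have $(D-1)\chi_D(u)/u=(\mathbb Eu)\chi_{D-1}(u)$ and $j(1-j)=R\lambda(1-j)/u$. As $\lambda$ is nondecreasing in $u$,
$$\Gamma_1=R\,(\mathbb Eu)\,\mathbb E'[\lambda(1-j)]<R\,(\mathbb Eu)\,\mathbb E\lambda .$$
So $\varepsilon>0$ for $\kappa\le-R\,\mathbb Eu$, while $\varepsilon<0$ for $\kappa\ge0$. At a zero,
$$-\kappa_*/(R\,\mathbb Eu)=\mathbb E'[\lambda(1-j)]/\mathbb E\lambda .$$
Let $R\to0$ with $R\sqrt D$ bounded. Then $\lambda$ is bounded in $L^2$, $\mathbb E\lambda$ is bounded below, and $j\to0$ in probability. Coupling the two chi variables gives $\mathbb E\lambda-\mathbb E'\lambda\le R$. The ratio therefore tends to $1$.

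*Uniqueness.* Put $c=R^2/(1+R^2)$ and $H(y)=\mathbb E_u[|F|^2-\operatorname{tr}J^2]$, so that $-\varepsilon=\mathbb EH(t_0-\kappa)$. Integration by parts gives $\mathbb E_u[j^2(u^2-D+1)]=\mathbb E_u\,\partial_u(j^2u)$. Hence
$$H(y)=\mathbb E_u\Big[(\lambda^2-1)\mathbf 1_{\lambda>0}+c^2\Big(1-\frac{y^2}{R^2u^2}\Big)\mathbf 1_{\rm touching}\Big]. \tag{S10}$$
We claim that for $R\le1$ the continuous function $H(y)/\Pr(Ru>y)$ is nonincreasing.

For $y>0$, put $u_0=y/R$. The function equals
$$\mathbb E\big[R^2(1-c)^2(u-u_0)^2-1+c^2(1-u_0^2/u^2)\ \big|\ u>u_0\big].$$
Both $u$ and $\log u$ have log-concave densities. So the conditional laws of $u-u_0$ and $u/u_0$ decrease stochastically in $u_0$, as required.

For $y<0$, put $u_1=R|y|$. Differentiating (S10) gives
$$\frac{dH}{d|y|}\ge2R(1-c)^2\,\mathbb E\big[(u-1/u)\mathbf 1_{u>u_1}\big]+R(1-2c)\chi_D(u_1).$$
This is positive, because $c\le\frac12$ and $\mathbb E[(u-(D-1)/u)\mathbf 1_{u>u_1}]=\chi_D(u_1)$. The claim follows.

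Since $\varepsilon$ takes both signs, so does $H$. Thus $H(y)(y_*-y)\ge0$ for some $y_*$ and all $y$. Up to a smooth positive factor, $-\varepsilon$ equals
$$\int H(y)\,e^{-y^2/2+\kappa(y_*-y)}\,dy,$$
whose derivative in $\kappa$ is positive. The zero is therefore unique and simple.

*Disconnected range.* Set $R=\sqrt D/\theta$ and let $D\to\infty$. By (S10) and dominated convergence, with $y\sim\mathcal N(-\kappa,1)$,
$$-\varepsilon\to\theta^2\Pr(y>-\theta)+\mathbb E\big[(y^2-1)\mathbf 1_{y<-\theta}\big].$$
At $\kappa=-1$ this tends to $-\mathbb E(-y)_+<0$ as $\theta\to0$. Fix $\theta$ small enough that it is negative. As $\kappa\to-\infty$, it tends to $\theta^2>0$. So for large $D$, condition (3) holds at $0$, fails at $-1$, and holds again at a smaller margin. ∎

### G. Proof of Theorem 4

Put $k=|\Sigma|/\sqrt\pi$. Off $\Sigma$ the matrix $J$ is smooth, with derivative $O(1/u)$. Across $\Sigma$ it jumps by a rank-one projection.

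For standard Gaussians $t,t'$ with correlation $1-\sigma$,
$$B-b(1-\sigma)=\tfrac12\mathbb E\|J(t)-J(t')\|^2 .$$
The midpoint of $[t,t']$ is independent of $t-t'\sim\mathcal N(0,2\sigma I)$. Segments that avoid $\Sigma$ contribute $O(\sigma\log(1/\sigma))$. Crossings within distance $\varrho$ of the apex contribute $O(\varrho^D\sqrt\sigma)$ as $\sigma\to0$. Elsewhere, in normal coordinates, the crossing probability per unit Gaussian area is asymptotic to $\mathbb E|\mathcal N(0,2\sigma)|=2\sqrt{\sigma/\pi}$. Hence
$$B-b(1-\sigma)=k\sqrt\sigma\,(1+o(1))\qquad(\sigma\to0,\ \kappa\to\kappa_*). \tag{S11}$$

Define
$$x=(\varepsilon/k)^2,\qquad \eta(q)=\frac{(\varepsilon-k\sqrt{1-q})_+}{2\Gamma_2},\qquad \nu^2=\int\eta^2=\frac{\varepsilon^4}{24k^2\Gamma_2^2}.$$
We must show that $1/\alpha_c-A\sim\Gamma_2\nu^2$.

Let $J_*=J(W_{1-x})$ and $g=\nu^{-1}\int\eta\,dW$. Then $g$ is standard Gaussian and independent of $\mathcal F_{1-x}$. Continuity off $\Sigma$ gives $J_q-J_*\to0$ in $L^2$, uniformly for $q\ge1-x$.

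Suppose that $X-W_{1-x}\to0$ in probability, and that $X'-X=\theta\nu J_*g+o(\nu)$ in $L^2$ for a constant $\theta$. Continuity off $\Sigma$, with domination by the Lipschitz bound on $F$, gives
$$F(X')-F(X)=\theta\nu J_*^2g+o(\nu)\ \text{ in }L^2,\qquad \mathbb E\big[|X'-X|^2-\mathcal R(X,X')\big]=\theta^2\Gamma_2\nu^2+o(\nu^2). \tag{S12}$$

*Lower bound.* The function $\eta$ is convex and nondecreasing. So $\omega=1/(1-\eta)$ is admissible, and $\omega-1=\eta(1+o(1))$. By (S11), the first term in (S9) is asymptotic to $2\Gamma_2\nu^2$. Since $\Xi=\nu J_*g+o(\nu)$, the subtracted term is asymptotic to $\Gamma_2\nu^2$ by (S12). As $\int\omega\to1$, we obtain $1/\alpha_c-A\ge\Gamma_2\nu^2(1+o(1))$.

*Upper bound.* Fix $\delta\in(0,1)$. Let
$$Y=t+(1+\delta)\nu J_*g,\qquad z=Y-F(Y)-t .$$
This $z$ is feasible, and $|z|^2=|F(t)|^2+|Y-t|^2-\mathcal R(Y,t)$. By (S12),
$$\mathbb E|z|^2=A+(1+\delta)^2\Gamma_2\nu^2(1+o(1)).$$
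It suffices to prove that
$$\mathbb E|z-z_{1-\sigma}|^2\le A\sigma\qquad\text{for all }\sigma\in[0,1]. \tag{S13}$$
Indeed, (S1) then gives $Q_\omega(z)\le\mathbb E|z|^2\int\omega$ for every admissible $\omega$, and we let $\delta\to0$.

For $q\ge1-x$, the Clark–Ocone formula, applied conditionally on $\mathcal F_{1-x}$, gives
$$Z_q=-\mathbb E\big[J(Y)-(1+\delta)\eta(q)(I-J(Y))J_*\ \big|\ \mathcal F_q\big].$$
Outside an event of probability $o(\varepsilon)$, we have $|Y-t|\le\varepsilon^{3/2}$ and $\operatorname{dist}(t,\Sigma)>2\varepsilon^{3/2}$. There $\|J(Y)-J(t)\|\le C\varepsilon^{3/2}/u$. Since $\mathbb E(1/u)<\infty$, it follows that $\mathbb E\|J(Y)-J(t)\|=o(\varepsilon)$. All these matrices are bounded. So, uniformly for $q\ge1-x$,
$$\mathbb E\|Z_q\|^2=b(q)-2(1+\delta)\Gamma_2\eta(q)+o(\varepsilon)=A-\delta\big(\varepsilon-k\sqrt{1-q}\big)+o(\varepsilon).$$
For $\sigma\le x$, integration gives $\mathbb E|z-z_{1-\sigma}|^2\le\sigma(A-\delta\varepsilon/3+o(\varepsilon))$. This proves (S13) in that range.

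Now let $\sigma>x$. By (S12), $z+F(t)=(1+\delta)\nu(I-J_*)J_*g+o(\nu)$. Its conditional expectation given $\mathcal F_{1-x}$ is therefore $o(\nu)$ in $L^2$. Since $\nu=O(\varepsilon\sqrt\sigma)$,
$$\mathbb E|z_{1-x}-z_{1-\sigma}|^2\le\int_{1-\sigma}^{1-x}b+o(\varepsilon\sigma).$$
By (S11) and monotonicity, $b\le A+o(\varepsilon)$ on $[0,1-x]$ and $b\le A-\varepsilon/2$ on $[0,1-4x]$. Orthogonality of martingale increments now gives
$$\mathbb E|z-z_{1-\sigma}|^2-A\sigma\le-\varepsilon\Big[\frac{\delta x}3+\frac{(\sigma-4x)_+}2\Big]+o(\varepsilon\sigma),$$
uniformly in $\sigma$. The bracket is at least $\delta\sigma/12$, so (S13) holds. ∎
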